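# Validation rates for penalized least squares from one inequality

Claude

*Autonomous unpublished manuscript*

## Definitions

We observe a training sample $T=\{(X_i,y_i)\}_{i=1}^n$ and a validation sample $V=\{(X_i',y_i')\}_{i=1}^n$ from the model $y=g^*(X)+\epsilon$. The function $g^*$ lies in a class $\mathcal G$ with a penalty $I:\mathcal G\to[0,\infty)$, and $I_*:=I(g^*)>0$. For $a,b\in\mathbb R^n$ put $(a,b)=n^{-1}\sum_i a_ib_i$ and $\|a\|^2=(a,a)$. A subscript $D\in\{T,V\}$ means evaluation on that sample. For a set $\Lambda\subset[0,\infty)$, let

$$\hat g_\lambda\in\arg\min_{g\in\mathcal G}\ \|y-g\|_T^2+\lambda^2I^v(g),\qquad \hat\lambda\in\arg\min_{\lambda\in\Lambda}\ \|y-\hat g_\lambda\|_V^2 .$$

As usual, minimizers are taken to exist and suprema to be measurable.

The main theorem of the source note [S], its Results 1 and 2, gives the convergence rate of $\hat g_{\hat\lambda}$. We derive both results from a single inequality, Lemma 1, whose proof needs only the Chernoff bound and Young's inequality. We use the notation

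$$S(g)=I(g)+I_*,\qquad \mathcal G'=\Big\{\frac{g-g^*}{S(g)}:g\in\mathcal G\Big\},\qquad \delta_n=n^{-1/(2+\alpha)},\qquad p=\frac{2\alpha}{2+\alpha}.$$

The entropy $H(r,\mathcal F,\|\cdot\|)$ is the logarithm of the least number of closed balls of radius $r$ that cover $\mathcal F$.

## Assumptions

Fix $0<\alpha<2$ and $v>p$.

**(A1)** Given the covariates, the errors in each sample are independent, and $Ee^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

**(A2)** For $D=T,V$, we have $\sup_{f\in\mathcal G'}\|f\|_D\le R$ and $H(r,\mathcal G',\|\cdot\|_D)\le Ar^{-\alpha}$ for all $r>0$.

**(A3)** There are $M,M_0\ge0$ such that $I^v(\hat g_\lambda)\le M(\|\hat g_\lambda\|_T^2+\|\hat g_\lambda\|_V^2)+M_0$ for all $\lambda\in\Lambda$.

**(A4)** Some $\tilde\lambda\in\Lambda$ has the oracle order: $c^{-1}\le\tilde\lambda^2I_*^v/(\delta_n^2I_*^p)\le c$.

These are the hypotheses of [S]. For centered errors, (A1) is an equivalent form of sub-Gaussianity. The conditions $\alpha<2$ and (A4) enter [S] when it invokes (10.6) of van de Geer (2000) and compares $\hat\lambda$ with her oracle value.

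The bounds involve

$$B=\big\{M(1+\|g^*\|_T^2+\|g^*\|_V^2)+M_0\big\}^{1/v}.$$

We write $U=O_p(a)$ if for every $\eta>0$ there is a $C$ with $\Pr(|U|>Ca)\le\eta$ for all $n$. In Results 1 and 2, $C$ depends only on $\eta,\alpha,v,\sigma,A,R,c$ and, in Result 2, on $K$.

## Result 1: One λ, one penalty, validation on the training covariates

Suppose (A1)–(A4) hold and $X_i'=X_i$ for all $i$. Then

$$\|\hat g_{\hat\lambda}-g^*\|_V=O_p(n^{-1/(2+\alpha)})\,(I_*+B)^{\alpha/(2+\alpha)}.$$

For fixed $I_*,M,M_0$ and $\|g^*\|_D=O_p(1)$, the right side is $O_p(n^{-1/(2+\alpha)})$, which gives Result 1 of [S]. By (A2), the condition on $g^*$ is automatic if $\mathcal G$ contains zero or any other bounded function.

If $\|g^*\|_D$ grows, our bound contains it to the power $2\alpha/(v(2+\alpha))$, while [S] prints $\alpha/(2v(2+\alpha))$. Example 1 shows that the printed power is false in that regime and that ours cannot be lowered.

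**Proof.** Write $\tilde g=\hat g_{\tilde\lambda}$ and $\hat g=\hat g_{\hat\lambda}$. The excess loss on sample $D$ is

$$L_D(g)=\|y-g\|_D^2-\|\epsilon\|_D^2=\|g-g^*\|_D^2-2(\epsilon,g-g^*)_D .$$

Condition on the covariates and apply Lemma 1 to $\mathcal G'$ on each sample, with $s=S(g)$. This gives one $Z=O_p(1)$ such that, for all $g\in\mathcal G$ and both $D$,

$$\tfrac12\|g-g^*\|_D^2-Z\delta_n^2S^p(g)\ \le\ L_D(g)\ \le\ \tfrac32\|g-g^*\|_D^2+Z\delta_n^2S^p(g).\tag{1}$$

*Step 1: the oracle fit.* By definition, $L_T(\tilde g)+\tilde\lambda^2I^v(\tilde g)\le\tilde\lambda^2I_*^v$. Insert (1), divide by $\tilde\lambda^2I_*^v$, and put $x=I(\tilde g)/I_*$:

$$\frac{\|\tilde g-g^*\|_T^2}{2\tilde\lambda^2I_*^v}+x^v\le1+cZ(1+x)^p .$$

Since $v>p$, this forces $x=O_p(1)$, so the right side is $O_p(1)$. Thus $S(\tilde g)=O_p(I_*)$ and $\|\tilde g-g^*\|_T=O_p(\tilde\lambda I_*^{v/2})$. The two designs coincide, so with $\rho=\delta_nI_*^{p/2}$,

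$$S(\tilde g)=O_p(I_*),\qquad \|\tilde g-g^*\|_D=O_p(\rho)\quad(D=T,V).\tag{2}$$

Equality of the designs is not used again.

*Step 2: the penalty of the selected fit.* By the triangle inequality and $E\|\epsilon\|_D^2\le\sigma^2$,

$$\|y-\hat g\|_D\le\|y-\tilde g\|_D\quad\Longrightarrow\quad\|\hat g-g^*\|_D\le2\|\epsilon\|_D+\|\tilde g-g^*\|_D=O_p(1+\rho).$$

The premise holds for $D=V$ by the choice of $\hat\lambda$. If $\rho\ge1$, this already proves the final bound (3) below, so let $\rho<1$.

Suppose $I(\hat g)>I(\tilde g)$. Since $\hat g$ minimizes the training criterion at $\hat\lambda$ despite its larger penalty, the premise also holds for $D=T$. Then $\|\hat g\|_D\le\|g^*\|_D+O_p(1)$ on both samples, and (A3) gives $I(\hat g)=O_p(B)$. Otherwise $I(\hat g)\le I(\tilde g)=O_p(I_*)$. Hence $S(\hat g)=O_p(I_*+B)$.

*Step 3: the error of the selected fit.* Apply (1) to both sides of $L_V(\hat g)\le L_V(\tilde g)$:

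$$\|\hat g-g^*\|_V^2\le3\|\tilde g-g^*\|_V^2+2Z\delta_n^2\{S^p(\hat g)+S^p(\tilde g)\}.$$

By (2) and Step 2,

$$\|\hat g-g^*\|_V=O_p\big(\rho+\delta_n(I_*+B)^{p/2}\big).\tag{3}$$

This is the claim. ∎

## Result 2: One λ, one penalty, validation on fresh covariates

Suppose (A1)–(A4) hold, the $2n$ covariates are independent and identically distributed, and $\sup_{f\in\mathcal G'}\|f\|_\infty\le K$ for some $K>0$. Then

$$\|\hat g_{\hat\lambda}-g^*\|_V=O_p(n^{-1/(2+\alpha)})\,\big\{I_*+(I_*+B)^{\alpha/(2+\alpha)}\big\}.$$

The proof in [S] also produces factors involving $M$ and the norm of $g^*$, which its statement absorbs as constants. Under the same convention ($I_*,M,M_0$ fixed and $\|g^*\|_D=O_p(1)$), our bound is $O_p(n^{-1/(2+\alpha)})I(g^*)$. This is Result 2 of [S], including the endpoint $\xi=0$ of its exponent $1/(2+\alpha+\xi)$.

**Proof.** We only need to carry the bound on $\tilde g$ from $T$ to $V$. To do so, we treat the assignment of points to the two samples as noise and use Lemma 1 again. Swapping under a quadratic offset is a device of Liang, Rakhlin and Sridharan (2015).

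For $f\in\mathcal G'$ define

$$q_f=K^{-2}\big(f^2(X_i')-f^2(X_i)\big)_{i=1}^n\in[-1,1]^n .$$

Take $r$-covers of $\mathcal G'$ on $T$ and on $V$, with centers clipped to $[-K,K]^n$. The map $z\mapsto z^2/K^2$ is $(2/K)$-Lipschitz on $[-K,K]$, so pairs of centers show that $H(4r/K,\{q_f\},\|\cdot\|)\le2Ar^{-\alpha}$.

Let $W_1,\dots,W_n$ be independent uniform signs, independent of the data. Exchanging $X_i$ and $X_i'$ whenever $W_i=-1$ preserves the law of the covariates. It also multiplies the $i$th coordinate of every $q_f$ by $W_i$. Therefore

$$\sup_{f\in\mathcal G'}\big\{2(\mathbf 1,q_f)-\tfrac12\|q_f\|^2\big\}\ \overset{d}{=}\ \sup_{f\in\mathcal G'}\big\{2(W,q_f)-\tfrac12\|q_f\|^2\big\}=O_p(\delta_n^2),$$

by Lemma 1 with $s=1$, applied given the covariates.

Now $K^2(\mathbf 1,q_f)=\|f\|_V^2-\|f\|_T^2$. Also $K^2\|q_f\|^2\le\|f\|_V^2+\|f\|_T^2$, because $(a-b)^2\le a+b$ for $a,b\in[0,1]$. Rearranging gives

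$$\|f\|_V^2\le2\|f\|_T^2+O_p(\delta_n^2)\qquad\text{uniformly in }f\in\mathcal G'.$$

Take $f=(\tilde g-g^*)/S(\tilde g)$ and use the training bounds from Step 1. Then (2) holds with $\rho=\delta_n(I_*^{p/2}+I_*)$. Steps 2 and 3 give (3) for this $\rho$, which is the claim. ∎

## Result 3: One λ, a fixed number of penalties

The third result of [S] has no validation step. For a fixed number of components it follows from Step 1.

Fix $J$, and let $g^*=\sum_{j=1}^Jg_j^*$ with $g_j^*\in\mathcal G_j$ and $I_j(g_j^*)>0$. Suppose (A1) holds, and each normalized class $\mathcal G_j'$ satisfies (A2) on $T$ with an exponent $\alpha_j\in(0,2)$. Put $\alpha=\max_j\alpha_j$ and suppose $v=\min_jv_j>p$. Let $(\hat g_j)$ minimize

$$\Big\|y-\sum_jg_j\Big\|_T^2+\frac{\lambda^2}{J}\sum_jI_j^{v_j}(g_j).$$

If $\lambda^{-1}=O_p(n^{1/(2+\alpha)})$, then

$$\Big\|\sum_j(\hat g_j-g_j^*)\Big\|_T=O_p(\lambda).$$

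Here the constants may also depend on $J$, the $v_j$ and the $I_j(g_j^*)$. We do not claim the powers of $J$ printed in [S], since Example 2 shows that they fail when $J$ grows.

**Proof.** Index the class by tuples $g=(g_j)$, and define $I^v(g)=J^{-1}\sum_jI_j^{v_j}(g_j)$. We have $I_j^v(g_j)\le1+JI^v(g)$ and $I_*>0$. So $I_j(g_j)+I_j(g_j^*)\le CS(g)$ for a constant $C$.

Every element of $\mathcal G'$ therefore equals $\sum_j\theta_jf_j$ with $f_j\in\mathcal G_j'$ and $\theta_j\in[0,C]$, and has norm at most $JCR$. Round each $\theta_j$ down to a multiple of $r$, and replace each $f_j$ by a nearest point of an $r$-cover. For $r\le1$ this gives

$$H\big(J(R+C)r,\mathcal G',\|\cdot\|_T\big)\le J\log(1+C/r)+JAr^{-\alpha}=O(r^{-\alpha}).$$

Thus (A2), and hence (1), holds on $T$. The training bound in Step 1 used only $\delta_n^2I_*^p/(\tilde\lambda^2I_*^v)=O_p(1)$, so it applies to $\lambda$. ∎

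## Lemmas

### Lemma 1

Let $0<\alpha<2$. Suppose $\mathcal F\subset\mathbb R^n$ satisfies $\sup_{f\in\mathcal F}\|f\|\le R$ and $H(r,\mathcal F,\|\cdot\|)\le Ar^{-\alpha}$ for all $r>0$. Let $\epsilon_1,\dots,\epsilon_n$ be independent with $Ee^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$. Then there is a nonnegative $Z=O_p(1)$, with constants depending only on $\alpha,A,R,\sigma$, such that

$$2|(\epsilon,sf)|\le\tfrac12\|sf\|^2+Z\delta_n^2s^p\qquad\text{for all }f\in\mathcal F,\ s>0 .$$

**Proof.** We use the chaining method of Dudley (1967), starting each chain at the scale of $\|f\|$. The intermediate bound (4) is the modulus in Lemma 8.4 of van de Geer (2000).

By rescaling, take $R=1$. For $k\ge0$, let $N_k$ be a smallest $2^{-k}$-cover of $\mathcal F$, with $0$ added. The difference set $N_{k+1}-N_k$ has at most $4\exp(5A2^{k\alpha})$ elements. Let $Y\in[0,\infty]$ be the least value such that

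$$|(\epsilon,u)|\le Yn^{-1/2}2^{k\alpha/2}\|u\|\qquad\text{for all }k\ge0,\ u\in N_{k+1}-N_k .$$

The Chernoff bound gives $\Pr(|(\epsilon,u)|>tn^{-1/2}\|u\|)\le2e^{-t^2/(2\sigma^2)}$. A union bound then gives

$$\Pr(Y>t)\le8\sum_{k\ge0}\exp\Big\{\Big(5A-\frac{t^2}{2\sigma^2}\Big)2^{k\alpha}\Big\}.$$

The right side does not involve $n$ and tends to $0$ as $t\to\infty$. So $Y=O_p(1)$.

For nonzero $f\in\mathcal F$, choose $m\ge0$ with $2^{-m-1}<\|f\|\le2^{-m}$. For $k\ge m$ pick $f_k\in N_k$ within $2^{-k}$ of $f$, taking $f_m=0$. Then $f=\sum_{k\ge m}(f_{k+1}-f_k)$ and $\|f_{k+1}-f_k\|\le2^{1-k}$. Since $\alpha<2$,

$$|(\epsilon,f)|\le2Yn^{-1/2}\sum_{k\ge m}2^{-k(1-\alpha/2)}\le C_\alpha Yn^{-1/2}\|f\|^{1-\alpha/2}.\tag{4}$$

Young's inequality with exponents $4/(2-\alpha)$ and $4/(2+\alpha)$ now yields

$$2|(\epsilon,sf)|\le\|sf\|^{1-\alpha/2}\cdot2C_\alpha Yn^{-1/2}s^{\alpha/2}\le\tfrac12\|sf\|^2+C_\alpha'Y^{4/(2+\alpha)}\delta_n^2s^p .$$

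Take $Z=C_\alpha'Y^{4/(2+\alpha)}$. ∎

## Example 1: The power of $\|g^*\|$ in Result 1

The two examples explain where our statements differ from those in [S]. The proofs above do not use them.

Put $b_n=n^{v/(2\alpha)}$, and consider $n\ge20$ with $b_n^2>10$. For each such $n$, take a design of $n$ distinct points shared by $T$ and $V$, with different designs disjoint. Let $g^*=b_n$ on the $n$th design, $I(g^*)=1$ and $\Lambda=(0,\infty)$. The training and validation errors $\epsilon,\epsilon'$ are independent uniform signs.

Write $t(u)=\|\mathbf 1-u\|$. Move each vertex of $\{0,1\}^n$ having at least $n/3$ ones into $(0,1)^n$, by less than $1/n$ in each coordinate, so that the values $t(u)$ become distinct. Call the resulting set $U_n$. On it, $0<t(u)<0.9$.

Let $\mathcal G$ consist of $g^*$ and, for each $n$, the functions

$$g^*+wu\quad(w\in\{-1,1\}^n,\ u\in U_n),\qquad\text{with}\quad I^v(g^*+wu)=b_n^2(1-t(u)).$$

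Here $wu$ is the coordinatewise product, extended by zero off the $n$th design.

*The assumptions hold.* Conditions (A1) and (A4) are immediate. On the $n$th design, $\mathcal G'$ has at most $4^n+1$ elements, each of norm at most $10^{1/v}n^{-1/\alpha}$. This gives (A2) with $R=10^{1/v}$ and $A=2\cdot10^{\alpha/v}$. A function built for another design has the same loss as $g^*$ and a larger penalty, so it is never fitted. Every fit thus has $I^v\le b_n^2$ and norm at least $b_n/2$, which gives (A3) with $M=2$ and $M_0=0$.

*The selected fit is inconsistent.* For each $u$, the unique best sign vector on $T$ is $w=\epsilon$, with loss $t(u)^2$. Fix $u_0\in U_n$, and put $t_0=t(u_0)$ and $\lambda^2=2t_0/b_n^2$. The training criterion at $g^*+\epsilon u$ is

$$(t(u)-t_0)^2+2t_0-t_0^2 .$$

It is smallest only at $u_0$, where it is below $1$, while the criterion at $g^*$ exceeds $1$. So every $g^*+\epsilon u_0$ is a fit for some $\lambda$.

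With probability tending to one, some $u_0\in U_n$ lies within $1/n$ of the indicator of $\{i:\epsilon_i=\epsilon_i'\}$. The corresponding fit has validation loss $1/2+o_p(1)$. As $\|\epsilon'\|=1$,

$$\|\hat g_{\hat\lambda}-g^*\|_V\ge1-2^{-1/2}-o_p(1).$$

On the other hand, $\delta_n\|g^*\|_V^\gamma\to0$ for every $\gamma<2\alpha/(v(2+\alpha))$. No such power, including the one printed in [S], can replace ours.

## Example 2: A growing number of penalties

Take $J=n$, distinct design points and uniform sign errors. Let $g_j^*=0$, $\mathcal G_j=\{0,\pm\mathbf 1_{\{X_j\}}\}$, $I_j\equiv1$ and $v_j=2$. Each $\mathcal G_j'$ has three elements of norm at most $1/2$, so (A2) holds with $\alpha_j=A=R=1$.

The penalty is constant, so the fit interpolates the data and its error is exactly $1$. With $\lambda=n^{-1/3}$, Result 3 of [S] read uniformly in $J$ would give the bound $O_p(\lambda J^{1/4})=O_p(n^{-1/12})$.

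## Appendix

**What is simpler.** The only earlier proof of Results 1 and 2 that I know is the one in [S]. It imports van de Geer's oracle rate theorem and her weighted empirical process bound, which rests on chaining and peeling. It then runs a three-case analysis for each result. One further lemma solves an implicit inequality between the error and the penalty, and another compares the two empirical norms by a separate concentration argument.

Here Lemma 1 is proved from scratch and controls the training noise, the validation noise and the change of design. Inequality (1) replaces both the three cases and the oracle theorem. The implicit inequality never arises, because a selected fit with a larger penalty than the oracle fit has no larger loss on either sample.

**Earlier work.** The comparison with $\tilde\lambda$ and condition (A3) come from [S]. The conclusion of Step 1 is Theorem 10.2 of van de Geer (2000), and the use of Young's inequality there is standard in the analysis of penalized estimators. Localizing with a quadratic offset is due to Rakhlin and Sridharan (2014) and Liang, Rakhlin and Sridharan (2015). The exchange of sample points is classical symmetrization, which [S] takes from Pollard (1984). The tail bound stated in Lemma 2 of [S] would also permit $\xi=0$. The cover in Result 3 condenses Lemmas 3–5 of [S].

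Two related analyses need structure that is not assumed here. Feng and Simon obtain a nearly parametric cost of validation when the fits are Lipschitz in $\lambda$. Van de Geer and Muro localize additive fits by convexity, for seminorm penalties and prescribed tuning parameters.
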